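# A SHORT PROOF OF THE RANK-BASED EXPRESSIVE POWER OF DIAGONAL-CIRCULANT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A complex $n\times n$ matrix of rank $k$ is known to be a limit of products of $4k+1$ circulant and diagonal matrices, provided that $k$ divides $n$. As a consequence, ReLU networks with low-rank weights can be approximated by diagonal-circulant networks of the same width and small depth. The existing proof rests on a factorization theorem of Huhtanen and Perämäki. In this paper, we give a proof from first principles, made of one explicit limit and an induction on columns. It uses $4k-1$ factors, needs no divisibility assumption, and works over the reals as well as the complex numbers.

## 1 INTRODUCTION

A dense layer of width $n$ stores $n^2$ weights. If its matrix is replaced by a diagonal matrix times a circulant matrix, it stores only $2n$. It is therefore natural to ask how many of these compact layers are needed to do the work of one dense layer.

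The paper *The Expressive Power of Deep Neural Networks with Circulant Matrices* (Anonymous), which we call the source paper, answers in terms of rank. Its Proposition 5 approximates a complex matrix of rank $k$ by $4k+1$ alternating circulant and diagonal factors when $k$ divides $n$. Its main result, Proposition 3, carries this over to ReLU networks. The authors conjecture that divisibility is unnecessary.

Their proof expresses the singular vectors through two cyclic band matrices. The entries of these matrices solve a linear system with Toeplitz blocks, and divisibility is used to make the blocks invertible. The hard step, which turns a band matrix into circulant and diagonal factors, is supplied by the theorem of Huhtanen & Perämäki (2015).

In this paper, we replace this whole chain, including the cited theorem, by one observation: *up to an arbitrarily small error, overwriting one column of a matrix costs one circulant factor and one diagonal factor.* A matrix of rank $k$ is described by $k$ columns and $k$ rows, so about $4k$ factors suffice. The argument uses no singular value decomposition, band matrix or Fourier transform. It also proves the conjecture.

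## 2 RELATED WORK

Schmid et al. (2000) showed that every real or complex square matrix is a product of circulant and diagonal matrices. Huhtanen & Perämäki (2015) proved that $2n-1$ factors suffice for a generic complex matrix. They regard the matrix as a polynomial in the cyclic shift with diagonal coefficients, split this noncommutative polynomial into linear factors, and then decompose each linear factor.

The closest work to ours is the source paper and its later versions (Araujo et al., 2020; Araujo, 2021). All of them derive the rank bound from the theorem of Huhtanen and Perämäki, and we know of no other proof. Araujo et al. (2020) obtain depth $9r$ for networks whose ranks sum to $r$ when $n$ is a power of two, and conjecture the same for every $n$. We keep two ideas from the source paper: treating the two sides of a rank factorization separately, with a diagonal mask between them, and using large biases to neutralize intermediate ReLUs. The second is its Lemma 1, which we reprove.

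Our other tools are classical. Replacing a column by multiplying with a matrix that differs from the identity in one column is the update behind the product form of the inverse (Dantzig & Orchard-Hays, 1954). In a similar spirit, Ye & Lim (2016) use Gaussian elimination to obtain Toeplitz and permutation factors, and Chen et al. (2026) simulate dense layers by products of low-rank updates of scalar matrices. Suppressing unwanted entries by diagonal scaling is a standard device (see Horn & Johnson, 2013, Lemma 5.6.10). Limits of structured products are studied in general by Ju & Kim (2026). What we add is that scaling lets a single circulant perform a whole column replacement, and that this is enough for the rank theorem. None of the results cited in this section is assumed in our proofs.

## 3 BUILDING LOW-RANK NETWORKS FROM CIRCULANT MATRICES

### 3.1 Preliminaries on circulant matrices

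Throughout, $\mathbb K$ is $\mathbb R$ or $\mathbb C$, all matrices belong to $\mathbb K^{n\times n}$, and $e_1,\dots,e_n$ is the standard basis. A matrix is *circulant* if its $(p,q)$ entry depends only on $p-q$ modulo $n$. We write $circ(u)$ for the circulant whose first column is $u$. We need only the following immediate facts:

- Circulants form a vector space that contains $I$ and is stable under transposition.
- Any one column of a circulant can be chosen freely.

The idea of the proof is already visible for $n=3$. With $C=circ(a,b,c)$,

$$
\begin{pmatrix} ta&&\\&1&\\&&1\end{pmatrix}(I+tC)\begin{pmatrix} t^{-1}&&\\&1&\\&&1\end{pmatrix}
=\begin{pmatrix} a+ta^2&t^2ac&t^2ab\\ b&1+ta&tc\\ c&tb&1+ta\end{pmatrix}
\xrightarrow[t\to0]{}
\begin{pmatrix} a&0&0\\ b&1&0\\ c&0&1\end{pmatrix}.
$$

The circulant $I+tC$ is almost the identity, and the scaling magnifies exactly one column of $tC$. Repeating this operation gives the matrix form of the theorem.

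**Proposition 1.** *Let $A\in\mathbb K^{n\times n}$ have rank at most $k$, where $1\le k\le n$. For every $\epsilon>0$ and every matrix norm, there are $B_1,\dots,B_{4k-1}\in\mathbb K^{n\times n}$, circulant for odd indices and diagonal for even indices, such that*

$$\|A-B_1B_2\cdots B_{4k-1}\|<\epsilon .$$

Appending two identity factors gives Proposition 5 of the source paper. The full proof is in Section 5.

### 3.2 Approximation properties of deep diagonal-circulant ReLU networks

The function $ReLU(x)=\max(0,x)$ acts on vectors coordinatewise. The source paper does not specify its meaning on complex numbers. We follow Araujo et al. (2020) and apply it to the real and imaginary parts separately.

**Definition 1** (Deep ReLU networks). *For $A\in\mathbb K^{n\times n}$ and $b\in\mathbb K^n$, put $f_{A,b}(x)=ReLU(Ax+b)$. A composition $f_{A_l,b_l}\circ\dots\circ f_{A_1,b_1}$ is called a deep ReLU network over $\mathbb K$ of width $n$ and depth $l$.*

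**Definition 2** (Diagonal-circulant networks). *Such a network is diagonal-circulant if each of its weight matrices has the form $DC$, with $D$ diagonal and $C$ circulant.*

The main result is the following.

**Theorem 2.** *Let $\mathcal N=f_{A_l,b_l}\circ\dots\circ f_{A_1,b_1}$ be a deep ReLU network over $\mathbb K$ of width $n$, where $A_i$ has rank at most $k_i$ and $1\le k_i\le n$. Let $\mathcal X\subset\mathbb K^n$ be bounded and let $\epsilon>0$. For every integer*

$$m\ \ge\ \sum_{i=1}^l\min(2k_i,\,n),$$

*there is a diagonal-circulant network $\mathcal N'$ over $\mathbb K$, of width $n$ and depth $m$, such that $\|\mathcal N(x)-\mathcal N'(x)\|_2<\epsilon$ for all $x\in\mathcal X$.*

This contains Proposition 3 of the source paper, without the hypothesis that each $k_i$ divides $n$. The depth stated there is $l\sum_i(4k_i+1)$, although pairing the factors in its proof gives $\sum_i(2k_i+1)$. Both values are admissible choices of $m$.

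Two special cases recover Proposition 2 of the source paper, which has depth $(2n-1)l$, and settle the conjecture of Araujo et al. (2020).

**Corollary 1.** *Let $\mathcal N$ be any deep ReLU network of width $n$ and depth $l$. The conclusion of Theorem 2 holds for every $m\ge nl$. If the ranks of the weight matrices sum to $r\ge1$, it also holds for every $m\ge 2r$.*

*Proof.* For the first claim, take $k_i=n$. For the second, take $k_i=\operatorname{rank}A_i$ if no $A_i$ is zero. Otherwise $\mathcal N$ is a constant $c=ReLU(c)$, and so equals the composition of $m$ copies of $f_{0,c}$. □

Like the statements of the source paper, these results concern approximation and place no bound on the weights. In our construction some diagonal entries diverge as $\epsilon\to0$. We also do not reprove the exact generic factorization of Huhtanen and Perämäki, which the rank theorem turns out not to need.

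## 4 CONCLUSIONS

The rank-based approximation theorem for diagonal-circulant networks follows from overwriting the columns of a circulant one at a time. This removes the only deep ingredient of the earlier proof. It also shows that the theorem holds for every width and every rank, and that real networks can be approximated with real weights.

## REFERENCES

Anonymous. The expressive power of deep neural networks with circulant matrices. Manuscript under double-blind review.

Alexandre Araujo. *Building compact and robust deep neural networks with Toeplitz matrices*. PhD thesis, 2021. arXiv:2109.00959.

Alexandre Araujo, Benjamin Negrevergne, Yann Chevaleyre, and Jamal Atif. Understanding and training deep diagonal circulant neural networks. In *European Conference on Artificial Intelligence*, 2020. arXiv:1901.10255.

Ying Chen, Aoxi Li, Jihun Kim, and Javad Lavaei. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659, 2026.

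George B. Dantzig and William Orchard-Hays. The product form for the inverse in the simplex method. *Mathematical Tables and Other Aids to Computation*, 8(46):64–67, 1954.

Roger A. Horn and Charles R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

Marko Huhtanen and Allan Perämäki. Factoring matrices into the product of circulant and diagonal matrices. *Journal of Fourier Analysis and Applications*, 21(5):1018–1033, 2015.

Jeong-Hoon Ju and Taehyeong Kim. Structured matrix factorization length. arXiv:2606.07407, 2026.

Michael Schmid, Rainer Steinwandt, Jörn Müller-Quade, Martin Rötteler, and Thomas Beth. Decomposing a matrix into circulant and diagonal factors. *Linear Algebra and its Applications*, 306(1–3):131–143, 2000.

Ke Ye and Lek-Heng Lim. Every matrix is a product of Toeplitz matrices. *Foundations of Computational Mathematics*, 16:577–598, 2016. arXiv:1307.5132.

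## 5 SUPPLEMENTAL MATERIAL: LEMMAS AND PROOFS

Let $\mathcal P_m$ be the closure in $\mathbb K^{n\times n}$ of the set of products $C_1D_1\cdots C_mD_m$, where each $C_i$ is circulant and each $D_i$ is diagonal.

**Lemma 1.** *If $M\in\mathcal P_m$ and $G$ agrees with $I$ outside one column, then $MG\in\mathcal P_{m+1}$.*

*Proof.* Let $j$ be that column, and let $C$ be the circulant with the same $j$-th column as $G$. Put $P=e_je_j^T$, $Q=I-P$ and $a=G_{jj}$, so that $G=Q+CP=Q+aP+QCP$. For $t\neq0$,

$$
(Q+taP)\,(I+tC)\,(Q+t^{-1}P)\;=\;Q+aP+(Q+taP)\,C\,(P+tQ),
$$

and the right-hand side tends to $G$ as $t\to0$. The three factors on the left are diagonal, circulant and diagonal. When they are appended to a product $C_1D_1\cdots C_mD_m$, the first one merges with $D_m$, which leaves $m+1$ pairs. The claim follows by continuity of the matrix product. □

**Lemma 2.** *If $U$ agrees with a circulant outside a set of $r$ columns, then $U\in\mathcal P_{r+1}$.*

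*Proof.* We use induction on $r$, the case $r=0$ being clear. Let $r\ge1$ and call the circulant $C$. Obtain $U'$ from $U$ by resetting one of the $r$ columns, say column $j$, to its value in $C$.

For every scalar $s$, the matrix $U'+sI$ agrees with the circulant $C+sI$ outside $r-1$ columns, so it lies in $\mathcal P_r$. For all but finitely many $s$ it is invertible, and we can write

$$U+sI=(U'+sI)\,G,\qquad G=(U'+sI)^{-1}(U+sI).$$

For $i\ne j$ we have $Ue_i=U'e_i$, hence $Ge_i=e_i$. Lemma 1 now gives $U+sI\in\mathcal P_{r+1}$. Since $\mathcal P_{r+1}$ is closed, we conclude by letting $s\to0$. □

*Proof of Proposition 1.* Write $A=\sum_{j=1}^k u_jv_j^T$. Let $U$ be $circ(u_1)$ with columns $2,\dots,k$ overwritten by $u_2,\dots,u_k$, and build $V$ from $v_1,\dots,v_k$ in the same way. Then $A=UEV^T$, where $E=\sum_{j=1}^ke_je_j^T$ is diagonal. By Lemma 2, $U$ and $V$ lie in $\mathcal P_k$. Therefore $A$ is a limit of products

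$$
(C_1D_1\cdots C_kD_k)\,E\,(\tilde C_1\tilde D_1\cdots \tilde C_k\tilde D_k)^T
= C_1D_1\cdots C_k\,(D_kE\tilde D_k)\,\tilde C_k^{T}\cdots \tilde D_1\tilde C_1^{T}.
$$

On the right, $2k$ circulants alternate with $2k-1$ diagonal matrices. □

It remains to pass from matrices to networks. The next lemma is the bias argument of the source paper.

**Lemma 3.** *Given matrices $W_1,\dots,W_m$, a vector $b\in\mathbb K^n$ and a bounded set $\mathcal X\subset\mathbb K^n$, there are $\beta_1,\dots,\beta_m\in\mathbb K^n$ such that $f_{W_m,\beta_m}\circ\dots\circ f_{W_1,\beta_1}=f_{W_m\cdots W_1,\,b}$ on $\mathcal X$.*

*Proof.* Put $c_0=0$ and $c_m=b$. For $0<j<m$, use boundedness to choose $c_j\in\mathbb K^n$ such that all coordinates of $W_j\cdots W_1x+c_j$ have nonnegative real and imaginary parts for every $x\in\mathcal X$. These vectors are fixed by $ReLU$. Set $\beta_j=c_j-W_jc_{j-1}$. By induction on $j$, the argument of the $j$-th $ReLU$ is $W_j\cdots W_1x+c_j$. The case $j=m$ is the claim. □

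*Proof of Theorem 2.* By Proposition 1, with an identity factor placed in front, $A_i$ is a limit of products of $2k_i$ matrices of the form $DC$. It is also a limit of products of $n$ such matrices. Indeed, $A_i^T$ shares its first column with a circulant, so $A_i^T\in\mathcal P_n$ by Lemma 2, and we transpose. Write $m=\sum_i m_i$ with $m_i\ge\min(2k_i,n)$. After padding with identities, $A_i$ is a limit of products of exactly $m_i$ matrices of the form $DC$.

The output of $\mathcal N$ is jointly continuous in $(A_1,\dots,A_l,x)$, hence uniformly continuous on bounded sets. We can therefore replace every $A_i$ by such a product $A_i'$ while changing the output by less than $\epsilon$ throughout $\mathcal X$.

As $x$ ranges over $\mathcal X$, the inputs to each layer $f_{A_i',b_i}$ of the new network form a bounded set. On that set, Lemma 3 writes the layer exactly as a composition of $m_i$ diagonal-circulant layers. Composing these for $i=1,\dots,l$ gives $\mathcal N'$. □
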